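# How Many Does It Take? The Price of Training Set Encoders on Small Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized inference on large sets is much cheaper when the mean-pool encoder is trained on small ones. Wehenkel et al. (2026) justify training on pairs when the model has an exact minimal sufficient statistic of mean-pool form. We determine what small training sets can achieve without that assumption. Consider bounded analytic hierarchical models with an unobserved $d$-dimensional nuisance shared across the set. We ask for one encoder that loses at most $\varepsilon$ nats about the target at every deployment size. If it is learned from sets of a fixed size $n\ge2$, the smallest worst-case embedding width is
$$\exp\Big((\log 1/\varepsilon)^{\frac{d}{d+\lfloor n/2\rfloor}+o(1)}\Big).$$
For $n=1$ no width suffices. The upper bound does not depend on the observation space and needs only polynomially accurate estimates of the law of small sets. The lower bound holds for every training method, even with unlimited data. The polylogarithmic width available for a known model requires training sets of size $(\log 1/\varepsilon)^{\Theta(1)}$, and such sets suffice.

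## 1 Introduction

Collider events share a detector calibration, and images of a scene share its illumination. Posterior estimators for such data usually average a learned embedding over the set and pass the average to an inference head. Training the embedding at the deployment size $N$ is expensive. The PAIRS procedure of Wehenkel et al. (2026) trains it on at most two observations, freezes it, and refits the head at large $N$.

The guarantee for PAIRS assumes that some finite-dimensional average is minimal sufficient at every set size. Under that assumption all training sizes $n\ge2$ are equivalent. Realistic models have no such statistic, and the authors leave two questions open. Can a wider embedding compensate for its absence? When do larger training sets help? The difficulty is that the shared nuisance is not observed. Many models then agree on small sets while calling for different features on large ones.

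We answer both questions by finding the trade-off between training size and width. Our contributions are (i) a construction that turns a fit to sets of size $n\ge2$ into an encoder that is nearly sufficient at all sizes at once; (ii) a lower bound with the same exponent $d/(d+\lfloor n/2\rfloor)$, for every $n$ and $d$; and (iii) the training size, up to a power, at which the width becomes polylogarithmic. The main tool is a well-conditioned version of a classical fact from commutative algebra. It lets the low-degree relations visible in small sets control polynomials of high degree.

## 2 Background and Methods

The target is $\theta\in[-1,1]^p$ and the nuisance is $\psi\in[-1,1]^d$, with $p,d\ge1$. Write $z=(\theta,\psi)\in Z=[-1,1]^{p+d}$. Given $z$, the observations $X_N=(x_1,\dots,x_N)$ are i.i.d. with density $f_z$ relative to a known probability measure $\mu$ on an arbitrary space $\mathcal X$. Put $\ell_z=\log f_z$. Norms and distances between functions of $x$ are those of $L^2(\mu)$.

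Fix $B\ge1$. The class $\mathcal M$ consists of the models, that is, likelihoods together with priors, satisfying the following.

- **(A1)** For every $x$, the map $z\mapsto\ell_z(x)$ extends holomorphically to $\Omega=\{z:\operatorname{dist}(z_k,[-1,1])<1/B\text{ for all }k\}$, where its modulus is at most $B$.
- **(A2)** $\|f_z-f_{z'}\|\ge|z-z'|/B$ for $z,z'\in Z$.
- **(A3)** $\theta$ and $\psi$ are independent, with prior densities at most $B$.

Nothing beyond measurability is assumed about the dependence on $x$.

### 2.1 Information Loss of Deep Sets

An *encoder of width $l$* is a square-integrable map $t:\mathcal X\to\mathbb R^l$. The head receives $N$ and
$$S_N=\sum_{i=1}^N\big(t(x_i)+\xi_i\big),$$
where the $\xi_i$ are independent standard Gaussian vectors. The noise represents finite precision. Without some such convention, one real feature with rationally independent values would encode an entire histogram. Since $t$ can be rescaled, the relative noise level is arbitrarily small. Removing the noise can only help, so our upper bounds also hold for exact mean pooling.

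The *loss* of $t$ under a model $P$ is
$$\Delta_P(t)=\sup_{N\ge1}I(\theta;X_N\mid S_N).$$
The conditional mutual information is the excess expected negative log-likelihood of the best head over the exact posterior.

Let $P^{(n)}$ be the law of $(\theta,X_n)$. It is all that unlimited training sets of size at most $n$ can reveal. Define $W_n(\varepsilon)$ as the least $l$ with the following property: on every $(\mathcal X,\mu)$, some rule maps $P^{(n)}$ to an encoder $t$ of width $l$ so that $\Delta_P(t)\le\varepsilon$ for all $P\in\mathcal M$.

### 2.2 Training Size and Embedding Width

Our construction fits a surrogate model to small sets. The surrogate's latent variable may have nothing to do with the true nuisance, and its posterior at large $N$ may be wrong. We therefore build features that serve every model agreeing with it on small sets.

> **Algorithm 1: Fit, expand, freeze.**
>
> **Stage 1.** Fit any $Q\in\mathcal M$ to the joint law of $(\theta,X_n)$.
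>
> **Stage 2.** For each $\theta$ on a Chebyshev grid, expand the density of $Q$ in its latent variable, obtaining coefficient functions $\phi(x)$. Form the polynomials in $\phi(x)$ specified in Appendix A.3. Let $t$ be a rescaled orthonormal basis of their span.
>
> **Stage 3.** Freeze $t$ and train the head on cached aggregates, as in PAIRS.

Throughout, $L=\log(1/\varepsilon)$, and $B$ exceeds a constant depending only on $p$ and $d$.

**Theorem 1 (The price of small training sets).**

*(a) $W_1(\varepsilon)=\infty$ for all small $\varepsilon$.*

*(b) Fix $n\ge2$ and let $h=\lfloor n/2\rfloor$. There are $c,C>0$, depending only on $n,p,d,B$, such that for all small $\varepsilon$,*
$$c\,L^{\frac d{d+h}}\ \le\ \log W_n(\varepsilon)\ \le\ C\,L^{\frac d{d+h}}(\log L)^2 .$$
*For $n\in\{2,3\}$ the factor $(\log L)^2$ can be omitted.*

*(c) Algorithm 1 attains the upper bound. Its encoder has $\Delta_P(t)\le\varepsilon$ for every $P\in\mathcal M$ with $\mathrm{TV}(P^{(n)},Q^{(n)})\le\varepsilon^C$.*

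Pairs therefore suffice, at width $\varepsilon^{-o(1)}$, but training sizes are no longer interchangeable. For a scalar nuisance, pairs and triples both need width $e^{\Theta(\sqrt L)}$. Sets of four lower the power of $L$ to $1/3$, and sets of six to $1/4$.

If the model is known, width $O(L^{p+d})$ suffices. The next result says how large the training sets must be to match this.

**Theorem 2 (Polylogarithmic width).** *For all small $\varepsilon$:*

*(a) $W_n(\varepsilon)\le CL^{p+d}$ whenever $n\ge CL$, where $C=C(p,d,B)$.*

*(b) Given $A>0$, we have $W_n(\varepsilon)\ge L^A$ whenever $n\le L^a$. Here $a>0$ and the threshold on $\varepsilon$ depend on $A$.*

Appendix A proves the upper bounds and Appendix B the lower bounds. The exponent arises as follows. Sets of size $2h$ reveal which polynomials of degree $h$ in $f_z$ nearly vanish. At precision $e^{-K}$, the remaining polynomials span about $K^d$ dimensions, which leaves room for about $K^{d/h}$ free variables. Approximating the logarithm to precision $e^{-L}$ takes polynomials in these variables, multiplied by products of about $L/K$ relations. Balancing $K^{d/h}$ against $L/K$ gives $L^{d/(d+h)}$.

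### 2.3 From Theory to Practice

**(i) Finite training data.** Part (c) of Theorem 1 gives a sample size that does not depend on $N$.

**Corollary 3.** *Let $\mathcal F\subset\mathcal M$ be finite and contain some $Q$ with $\mathrm{TV}(P^{(n)},Q^{(n)})\le\varepsilon^C/6$. From $O(\varepsilon^{-2C}\log(2|\mathcal F|/\beta))$ training sets of size $n$, one obtains an encoder of the width in Theorem 1(b) whose loss is at most $\varepsilon$ with probability $1-\beta$.*

*Proof.* Use the minimum distance estimate (Devroye and Lugosi, 2001, Ch. 6). Its total variation error is at most three times the best in $\mathcal F$, plus twice the largest empirical deviation over $|\mathcal F|^2$ fixed events. By Hoeffding's inequality that deviation is at most $\varepsilon^C/4$ with probability $1-\beta$. ∎

**(ii) Nuisance labels.** The dimension of $\theta$ does not enter the exponent. The price comes from the unobserved variable. If a simulator records $\psi$, single labelled observations determine the likelihood. The Chebyshev coefficients of $\ell_z$ then give width $O(L^{p+d})$, by Proposition 4 below.

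**(iii) Scope.** The results are worst-case statements about the information in the aggregate. We do not bound the cost of optimization in Stages 1 and 3. Assumption (A1) excludes unbounded likelihood ratios. Assumption (A2) can be dropped from the upper bounds if one asks only for $N\le N_{\max}$ and replaces $\varepsilon$ by $\varepsilon/N_{\max}$; see the remark in Appendix A.1.

## 3 Related Work

Besides Wehenkel et al. (2026), the closest work is by Jiang, Wang and Yang (2026). They show that Deep Set point estimators trained at size $n$ keep their first-order behaviour at sizes $N=o(n^2)$, without refitting the head. They also describe the retained information by projecting the score onto the feature span, a classical idea that we use in Appendix B. Their training size grows, whereas Theorem 1 fixes it and covers all $N$. Width lower bounds for Deep Sets (Wagstaff et al., 2022; Syed et al., 2026) concern universality. In our hard instances a narrow encoder exists, but small sets cannot identify it. Approximate sufficiency for a known model is classical (Le Cam, 1956; Müller, 1979), and Huggins et al. (2017) obtain it from polynomial approximation of the log-likelihood. Proposition 4 belongs to this line and uses Le Cam's device of a preliminary estimate.

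Vandermeulen and Scott (2019) show that groups of size $2m$ determine a mixture of $m$ distributions, and that this is sharp. For continuous mixtures, the moments exposed by small groups need not determine the information in large ones (*Overlap Matching*, 2026). Tosh et al. (2021) show that features learned from pairs support linear prediction. The nearest technical precedent is due to Diakonikolas and Kane (2020). They read relations of degree $h$ from moments of order $2h$, and show that relations of codimension $k$ confine a point to a set of metric dimension about $k^{1/h}$. We borrow this viewpoint. They bound covering numbers, while we need linear approximation far below the precision at which the relations hold. Lemmas 5 and 6 provide it. Without its conditioning bound, Lemma 5 follows from Green's (1989) hyperplane restriction theorem. Our count for pairs is in the spirit of Cohen and DeVore (2016). The use of Sidon-type frequencies to imitate independent phases goes back to Rudin (1960).

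## 4 Examples

### 4.1 The bump hunt

The bump hunt of Wehenkel et al. mixes a Gaussian background with a narrower Gaussian signal of fraction $\theta$ and location $\psi$. Restrict $\theta$ to a compact subinterval of $(0,1)$ and $\psi$ to a compact interval, rescale both, and let $\mu$ be the background. The signal-to-background ratio and its derivatives are bounded for complex $\psi$ in compact sets, which gives (A1). The map $z\mapsto f_z$ and its derivative are injective, so (A2) follows by compactness. This model, which is not an exponential family, is thus covered by Theorem 1(c).

### 4.2 Why Stage 1 fits the joint law

Let $\theta,\psi$ be uniform angles, and let $x=(u,v)$ be a pair of multiples of $2\pi/3$ with density
$$1+\tfrac14\cos(u+\psi)+\tfrac14\cos(v+n\psi+\theta).$$
Cancelling $\psi$ in a term that involves $\theta$ takes at least $n+1$ observations. So $X_n$ is independent of $\theta$, and a constant encoder minimizes the posterior loss at all sizes up to $n$. Yet large sets determine $\theta$, and the nine-bin histogram is sufficient at every size. Wehenkel et al. exclude this case by assuming minimality. The dependence between observations carries information that the posterior objective can miss.

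## 5 Conclusion

Without exact sufficient statistics, pairs still determine an encoder that works at every deployment size. They do so at a cost in width, which in the worst case falls with each further pair of training observations. It remains open to remove the factor $(\log L)^2$ for $n\ge4$, to treat finite smoothness and unbounded likelihood ratios, and to attain the optimal width by gradient training.

## References

- J. Apraiz, L. Escauriaza, G. Wang, C. Zhang (2014). Observability inequalities and measurable sets. *J. Eur. Math. Soc.*; arXiv:1202.4876.
- R. C. Bose, S. Chowla (1962). Theorems in the additive theory of numbers. *Comment. Math. Helv.*
- A. Cohen, R. DeVore (2016). Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*
- L. Devroye, G. Lugosi (2001). *Combinatorial Methods in Density Estimation.* Springer.
- I. Diakonikolas, D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
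- S. Efroimovich (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.*
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- M. Green (1989). Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lecture Notes in Math.* 1389.
- J. Huggins, R. Adams, T. Broderick (2017). PASS-GLM. *NeurIPS*.
- H. Jiang, Y. Wang, Y. Yang (2026). Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119.
- L. Le Cam (1956). On the asymptotic theory of estimation and testing hypotheses. *Third Berkeley Symposium*.
- D. W. Müller (1979). Asymptotically multinomial experiments and the extension of a theorem of Wald. *Z. Wahrsch. Verw. Gebiete*.
- *Overlap Matching: Learning to Measure Information from Grouped Observations* (2026). arXiv:2612.20361.
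- W. Rudin (1960). Trigonometric series with gaps. *J. Math. Mech.*
- A. Syed, A. Nambiar, J. Siegel (2026). Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- C. Tosh, A. Krishnamurthy, D. Hsu (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.
- L. N. Trefethen (2013). *Approximation Theory and Approximation Practice.* SIAM.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- R. Vandermeulen, C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*
- A. Wehenkel, M. Kagan, L. Heinrich, C. Pollard (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.

## Appendix A. Proofs of the Upper Bounds

**Overview of results.** Proposition 4 reduces the problem to finding a subspace close to all the log-likelihoods. Lemmas 5 and 6 compress high-degree polynomials using low-degree relations. Section A.3 transfers these relations from the surrogate to the true model and assembles the encoder.

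Constants $c,C>0$ may change from line to line. They depend only on $p,d,B$ and, in the proof of Theorem 1, on $n$.

We use three standard facts. Let $F$ be holomorphic on $\Omega$, or on its factor in $\theta$ or $\psi$. Suppose it is bounded by a constant there and real on the cube.

- **(F1)** For some $\rho=\rho(B)>0$, its tensor Chebyshev coefficients satisfy $|c_\alpha|\le Ce^{-2\rho|\alpha|}$. Truncation at total degree $m$ has error at most $Ce^{-\rho m}$. So does interpolation on the Chebyshev grid with $m+1$ points per axis, whose Lebesgue constant is at most $C(\log m)^C$ (Trefethen, 2013, Chs. 8 and 15, applied coordinatewise).
- **(F2)** If $|F|\le\delta$ on a subset of the cube of volume at least $1/(2B)$, then $|F|\le C\delta^\gamma$ on the cube, where $\gamma=\gamma(p,d,B)>0$. This is Theorem 4 of Apraiz et al. (2014), due to Vessella, applied along a chain of balls.
- **(F3)** If $|F|\le\delta\le1$ on the cube, its derivatives of order at most $p+d+1$ are at most $C\sqrt\delta$ there. This follows from Cauchy's estimates and the Landau–Kolmogorov inequality.

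Pairing with unit vectors extends (F2) and (F3) to $L^2(\mu)$-valued functions.

### A.1 From approximation to information

**Proposition 4.** *Let $P\in\mathcal M$, and let $V\subset L^2(\mu)$ have orthonormal basis $e_1,\dots,e_l$. If $\sup_{z\in Z}\operatorname{dist}(\ell_z,V)\le\delta$ with $0<\delta\le c$, then $t=(e_1,\dots,e_l)/\sqrt\delta$ satisfies $\Delta_P(t)\le C\sqrt\delta$.*

*Proof.* Fix $N$ and put $\sigma=\sqrt\delta$. Let $z_0\sim\pi$ be the true parameter. Write $E_z$ for expectation under $f_z$ and $\hat E$ for the empirical average. Decompose $\ell_z=g_z+w_z$, where $g_z$ is the projection onto $V$. By (F3), the $z$-derivatives of $w_z$ of order at most $p+d+1$ have norm at most $C\sigma$.

From $S_N$ one can compute, for every $g\in V$,
$$\tilde Eg=\hat Eg+\sigma N^{-1/2}\langle\xi,g\rangle,$$
where $\xi$ is a standard Gaussian vector in $V$. Define
$$D_0=\sqrt N\sup_z|(\hat E-E_{z_0})\nabla\ell_z|,$$
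$$D_1=\sqrt N\sup_z|(\hat E-E_{z_0})\nabla w_z|+\sqrt N\sup_z|(\tilde E-\hat E)\nabla g_z|.$$
Apply the Sobolev inequality $\sup_Z|F|^2\le C\sum_{|\beta|\le p+d}\int_Z|\partial^\beta F|^2$ and take expectations. This gives $\mathbb ED_0^2\le C$ and $\mathbb ED_1^2\le C\sigma^2$.

**Step 1: a preliminary estimate.** By (A1) and (A2),
$$(E_{z'}-E_{z_0})(\ell_{z'}-\ell_{z_0})\ge e^{-B}\|f_{z'}-f_{z_0}\|^2\ge c|z'-z_0|^2 .$$
The mean value theorem gives $\sup_z|(E_{z'}-E_{z_0})\nabla\ell_z|\ge c|z'-z_0|$. Cauchy–Schwarz gives
$$\sup_z|(E_{z'}-E_{z_0})\nabla w_z|\le C\sigma|z'-z_0|.\tag{1}$$
For small $\sigma$, therefore, $\sup_z|(E_{z'}-E_{z_0})\nabla g_z|\ge c|z'-z_0|$.

Let $\hat z$ be a measurable minimizer over $z'\in Z$ of $\sup_z|(\tilde E-E_{z'})\nabla g_z|$. At $z'=z_0$ this quantity is at most $(D_0+D_1)/\sqrt N$. Hence $\sqrt N|\hat z-z_0|\le C(D_0+D_1)$.

**Step 2: a candidate posterior.** The measure
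$$\tilde\pi(dz)\propto\exp\big(N\tilde Eg_z+NE_{\hat z}w_z\big)\,\pi(dz)$$
depends on the data only through $S_N$. It is proportional to $e^{-R}\pi_X$, where $\pi_X$ is the exact posterior and
$$R(z)=N(\hat E-\tilde E)g_z+N(\hat E-E_{\hat z})w_z .$$
By (1), $|\nabla R|\le\sqrt N\Lambda$ with $\Lambda=D_1+C\sigma(D_0+D_1)$. Note that $\mathbb E\Lambda^2\le C\sigma^2$.

Put $v(z)=\sqrt N|z-z_0|$ and $G(\lambda)=\log\int e^{\lambda v}\,d\pi_X$. The true conditional law given $S_N$ minimizes expected log loss, so
$$I(\theta;X_N\mid S_N)\le I(z_0;X_N\mid S_N)\le\mathbb E\log\frac{d\pi_X}{d\tilde\pi}(z_0)=\mathbb E\log\!\int e^{R(z_0)-R(z)}\pi_X(dz)\le\mathbb EG(\Lambda).$$

**Step 3: posterior tails.** By (A1) and (A2), $\mathrm{KL}(f_{z_0}\|f_z)$ lies between two constant multiples of $|z-z_0|^2$. Thus
$$-Cv^2-D_0v\le N\hat E(\ell_z-\ell_{z_0})\le-cv^2+D_0v .$$
Complete the square in the numerator of $e^{G}$, and restrict the normalizing integral to $\{v\le1\}$. This gives
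$$G(\lambda)\le C(1+D_0+\lambda)^2+\log H,\qquad H=\frac{\int e^{-cv^2/2}\,d\pi}{\pi(v\le1)},\qquad\lambda\ge0 .$$
Partition space into a grid of cubes $Q_i$ of diameter $N^{-1/2}$. If $z_0\in Q_i$, then $\pi(v\le1)\ge\pi(Q_i)$. Hence
$$\mathbb EH\le\sum_j\pi(Q_j)\sum_ie^{-cN\operatorname{dist}(Q_i,Q_j)^2/2}\le C .$$
So $G(\lambda)\le C(\lambda+D)^2$, where $D=1+D_0+\sqrt H$ and $\mathbb ED^2\le C$. Since $G$ is convex and $G(0)=0$,
$$G(\Lambda)\le\frac{\Lambda}{\Lambda+D}\,G(\Lambda+D)\le C\Lambda(\Lambda+D).$$
The right side has expectation at most $C\sigma$, for every $N$. ∎

*Remark.* Without (A2), take $\tilde\pi\propto\exp(N\tilde Eg_z)\pi$. Then $\mathbb E\sup|R|\le CN\sigma$ by the Sobolev inequality, so the loss at size $N$ is at most $CN\sigma$. The rest of this appendix does not use (A2).

### A.2 Low-degree relations compress high-degree polynomials

Let $\mathrm{Sym}^h(\mathbb R^r)$ be the space of symmetric tensors with the Euclidean norm. For a subspace $Y\subset\mathbb R^r$, let $\Pi_Yu$ be the result of projecting the first index of $u$ onto $Y$.

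**Lemma 5.** *For each $h\ge1$ there is $C_h$ with the following property. If $U\subset\mathrm{Sym}^h(\mathbb R^r)$ is a subspace of dimension at most $k$, where $k\ge1$, then some subspace $Y\subset\mathbb R^r$ satisfies*
$$\dim Y\le C_hk^{1/h}\log(2k),\qquad\|\Pi_Yu\|\ge(2r)^{-C_h}\|u\|\quad\text{for all }u\in U .$$

*Proof.* We use induction on $h$. For $h=1$ take $Y=U$. For $h\ge2$ we may assume $\dim U=k$. Regard tensors as matrices with $r$ rows, each row lying in $\mathrm{Sym}^{h-1}(\mathbb R^r)$. Let $u_1,\dots,u_k$ be an orthonormal basis of $U$. Put
$$\kappa=k^{1/h},\qquad\sigma=(2r)^{-C_{h-1}},\qquad\zeta=\sigma^2/32 .$$

**Step 1: rescale the rows.** We use a log-determinant potential, in the spirit of Forster (2002). For an operator $0\prec M\preceq I$ on $\mathrm{Sym}^{h-1}(\mathbb R^r)$, let $G_M$ be the matrix with entries $\operatorname{tr}(u_iMu_j^\top)$. Choose $M$ to minimize
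$$\log\det(\zeta^2I+G_M)-\kappa\log\det M .$$
A minimizer exists because this function tends to infinity as $\det M\to0$. Comparison with $M=I$ gives
$$\kappa\log\det M^{-1}\le k\log(1+\zeta^{-2})\le3k\log(1/\zeta).$$
Let $H$ be the span of the eigenvectors of $M$ with eigenvalue below $\zeta$. Then
$$\dim H\le3k^{(h-1)/h},\qquad M\succeq\zeta\,\Pi_{H^\perp}.\tag{2}$$

Define $\tilde u_i=\sum_j[(\zeta^2I+G_M)^{-1/2}]_{ij}\,u_jM^{1/2}$. The Gram matrix of the $\tilde u_i$ is
$$\tilde G=(\zeta^2I+G_M)^{-1/2}G_M(\zeta^2I+G_M)^{-1/2}\preceq I .$$
For a unit vector $v$ and $0\le s<1$, the operator $M^{1/2}(I-svv^\top)M^{1/2}$ is admissible. The derivative of the potential at $s=0$ is $\kappa-\sum_i|\tilde u_iv|^2$, which must be nonnegative. Hence
$$\sum_i\tilde u_i^\top\tilde u_i\preceq\kappa I.\tag{3}$$

**Step 2: random directions detect the part outside $H$.** For $y$ uniform on $\{\pm1\}^r$, let $X(y)$ be the Gram matrix of the vectors $\tilde u_i^\top y$. Then $X\succeq0$ and $\mathbb EX=\tilde G$.

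Take a unit vector $b\in\mathbb R^k$ and put $w=\sum_ib_i\tilde u_i$, so that $\|w\|\le1$. Using $\operatorname{Var}(y^\top Ky)\le2\|K\|_F^2$ and (3),
$$b^\top\mathbb E(X-\tilde G)^2\,b=\sum_i\operatorname{Var}(y^\top\tilde u_iw^\top y)\le2\sum_i\|\tilde u_iw^\top\|_F^2\le2\kappa .$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $k\times k$ matrices $Z_j\preceq I$ with $\|\sum_j\mathbb EZ_j^2\|\le\nu$, it states that
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_jZ_j\big)\ge s\Big)\le k\exp\Big(-\frac{s^2}{2\nu+2s/3}\Big).$$
Apply it to $D=\lceil18\kappa\log(2k)\rceil$ copies of $\tilde G-X$, with $s=D/2$ and $\nu=2\kappa D$. The bound is at most $1/2$. So there are $y_1,\dots,y_D$ with $\frac1D\sum_jX(y_j)\succeq\tilde G-\frac12I$.

Multiply on both sides by $(\zeta^2I+G_M)^{1/2}$, and let $Y_0=\operatorname{span}(y_j)$. For every unit $u\in U$ we obtain
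$$r\|\Pi_{Y_0}u\|^2\ge\frac1D\sum_j|M^{1/2}u^\top y_j|^2\ge\frac{\operatorname{tr}(uMu^\top)-\zeta^2}2\ge\frac{\zeta\|u\Pi_{H^\perp}\|^2-\zeta^2}2.\tag{4}$$

**Step 3: induction handles $H$.** Apply the induction hypothesis to $H$, obtaining $Y_1$. By (2), $\dim Y_1=O_h(k^{1/h}\log 2k)$. Put $Y=Y_0+Y_1$, and let $u\in U$ be a unit tensor.

If $\|u\Pi_{H^\perp}\|^2\ge2\zeta$, then (4) gives $\|\Pi_Yu\|\ge\zeta/\sqrt{2r}$.

Otherwise $\|u\Pi_{H^\perp}\|<\sigma/4$ and $\|u\Pi_H\|\ge1/2$. Project the *second* index onto $Y_1$. The rows of $u\Pi_H$ lie in $H$, so its image has norm at least $\sigma/2$. The image of $u\Pi_{H^\perp}$ has norm at most $\sigma/4$. So the image of $u$ has norm at least $\sigma/4$. Since $u$ is symmetric, $\|\Pi_Yu\|\ge\sigma/4$. ∎

Write $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$.

**Lemma 6.** *Fix $h\ge1$ and $R\ge1$. Let $U$ be as in Lemma 5, and let $m,s\ge1$ be integers. There is a linear map $F\mapsto F^\flat$ from the polynomials of degree at most $m$ on $\mathbb R^r$ into a space $\mathcal P$ of polynomials, such that*
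$$\log\dim\mathcal P\le C\big(k^{1/h}\log(2k)\log(2m)+s\log(2r)\big)$$
*and*
$$|F(a)-F^\flat(a)|\le(2r)^{Cm}\,\delta^s\,\|F\|_1$$
*whenever $|a|\le R$ and $\operatorname{dist}(a^{\otimes h},U)\le\delta\le1$. Here $C=C(h,R)$.*

*Proof.* Take $Y$ from Lemma 5 and put $\sigma=(2r)^{-C_h}$. For every symmetric $v$,
$$\sigma\|\Pi_Uv\|\le\|\Pi_Yv\|+\|\Pi_{U^\perp}v\|.$$
So the map $v\mapsto(\Pi_Yv,\Pi_{U^\perp}v)$ has a linear left inverse of norm at most $3/\sigma$.

Let $y_j(a)$ be the coordinates of the projection of $a$ in an orthonormal basis of $Y$. Let $g_i(a)$, $i\le r^h$, be the entries of $\Pi_{U^\perp}a^{\otimes h}$. Apply the left inverse to $v=a^{\otimes h}$. This expresses each monomial of degree $h$, identically in $a$, as a linear combination of terms
$$y_j(a)\cdot(\text{monomial of degree }h-1)\qquad\text{and}\qquad g_i(a).$$
The absolute values of the coefficients sum to at most $\Lambda=6r^h/\sigma$.

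Treat the $y_j$ and $g_i$ as new symbols and substitute repeatedly. Each substitution lowers the degree in the original variables. After at most $m$ rounds, any monomial of degree at most $m$ becomes a combination of terms
$$y^\beta g^\gamma a^\alpha,\qquad|\alpha|<h,\quad|\beta|+h|\gamma|+|\alpha|\le m,$$
with coefficient sum at most $\Lambda^m$. Fix one such expansion for each monomial. Define $\flat$ by deleting the terms with $|\gamma|\ge s$, and extend linearly.

Since $|g_i(a)|\le\delta$, each deleted term has modulus at most $R^m\delta^s$. At most $(m+1)^{\dim Y}(r^h+1)^s(r+1)^h$ distinct terms remain. ∎

### A.3 Proof of the upper bounds in Theorem 1

Let $P,Q\in\mathcal M$ satisfy $\mathrm{TV}(P^{(n)},Q^{(n)})\le\eta$. Primes denote objects belonging to $Q$. Expectations over $\psi$ use the prior of the corresponding model. Let $m$ be a large integer. We construct from $Q$ alone a space $V$ such that
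$$\sup_z\operatorname{dist}(\ell_z,V)\le Ce^{-cm}\quad\text{whenever }\eta\le e^{-Cm}.\tag{5}$$

**Step 1: the conditional moments agree at every $\theta$.** The density of $X_n$ given $\theta$ is $\mathbb E_\psi f_{\theta,\psi}^{\otimes n}$. Averaged over the $P$-prior of $\theta$, its $L^1$ distance from its counterpart under $Q$ is at most $4\eta$. By Markov's inequality and (A3), this distance is at most $8\eta$ on a set of volume at least $1/(2B)$.

Integrate the difference against any function bounded by one and apply (F2). The $L^1$ distance is then at most $C\eta^\gamma$ for every $\theta$. All densities are bounded, so marginalizing gives
$$\big\|\mathbb E_\psi f_{\theta,\psi}^{\otimes j}-\mathbb E_\psi f_{\theta,\psi}'^{\otimes j}\big\|\le\eta_1:=C\eta^{\gamma/2}\qquad(j\le n).\tag{6}$$

In Steps 2–5 we fix $\theta$ and omit it from the densities.

**Step 2: common coordinates.** Let $\tau\le e^{-m}$ be chosen in Step 3, and put $K=\lceil2\rho^{-1}\log(1/\tau)\rceil$. Expand $f'_\psi(x)=\sum_\alpha c_\alpha(x)T_\alpha(\psi)$ in Chebyshev polynomials. For the $r\le(K+1)^d$ indices with $|\alpha|\le K$, set
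$$\phi_\alpha(x)=e^{\rho|\alpha|}c_\alpha(x),\qquad b_\alpha(\psi)=e^{-\rho|\alpha|}T_\alpha(\psi).$$
Define $\Phi:\mathbb R^r\to L^2(\mu)$ by $\Phi a=a\cdot\phi$. By (F1),
$$|\phi_\alpha(x)|\le Ce^{-\rho|\alpha|},\qquad|b(\psi)|\le C,\qquad\|f'_\psi-\Phi b(\psi)\|\le C\tau^2 .$$

Let $\Gamma=(\Phi^*\Phi+\tau^2I)^{-1}\Phi^*$. The singular value decomposition gives
$$\|\Gamma\|\le1/\tau,\qquad\|\Gamma\Phi\|\le1,\qquad\|I-\Phi\Gamma\|\le1,\qquad\|(I-\Phi\Gamma)\Phi\|\le\tau .$$
In particular, $|\Gamma f'_\psi-\Gamma\Phi b(\psi)|\le C\tau$.

Put $K_0=\lceil m^{h/(d+h)}\rceil$. Let $\bar b$ be $b$ with its entries of degree above $K_0$ set to zero, so that $|b-\bar b|\le Ce^{-cK_0}$. Define
$$U=\operatorname{span}\big\{(\Gamma\Phi\bar b(\psi))^{\otimes h}:\psi\in[-1,1]^d\big\}.$$
These tensors are polynomial in $\psi$ of degree at most $hK_0$, so $\dim U\le k:=(hK_0+1)^d$. For every $\psi$ we now have
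$$|\Gamma f'_\psi|\le C,\qquad\|f'_\psi-\Phi\Gamma f'_\psi\|\le C\tau,\qquad\operatorname{dist}\big((\Gamma f'_\psi)^{\otimes h},U\big)\le Ce^{-cK_0}.\tag{7}$$

We transfer (7) to $P$. Let $j\le h$, and let $G$ be an operator on $L^2(\mu)^{\otimes j}$ of rank at most $r^h$ and norm at most $\tau^{-h}$. Then $\mathbb E\|Gf_\psi^{\otimes j}\|^2$ is the Hilbert–Schmidt inner product of $G^*G$ with the kernel $\mathbb Ef_\psi^{\otimes2j}$. Since $2j\le n$, (6) gives
$$\big|\mathbb E\|Gf_\psi^{\otimes j}\|^2-\mathbb E\|Gf_\psi'^{\otimes j}\|^2\big|\le r^{h/2}\tau^{-2h}\eta_1\le\tau^2,\tag{8}$$
provided that $\eta_1\le r^{-h/2}\tau^{2h+2}$.

For the first and third quantities in (7), take $G=\Gamma$ and $G=\Pi_{U^\perp}\Gamma^{\otimes h}$. For the second, (F1) shows that all the $f_\psi$ lie within $C\tau^2$ of one subspace of dimension at most $r$. Hence all the $(I-\Phi\Gamma)f_\psi$ lie within $C\tau^2$ of one subspace $E$ of dimension at most $r$. Take $G=\Pi_E(I-\Phi\Gamma)$.

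Thus the bounds (7) hold for $P$ in root mean square. Write $a(\psi)=\Gamma f_\psi$. By Markov's inequality, there is a set $\Psi_0$ of prior probability at least $3/4$ on which
$$|a|\le C_1,\qquad\|f_\psi-\Phi a\|\le C_1\tau,\qquad\operatorname{dist}(a^{\otimes h},U)\le C_1e^{-cK_0}.\tag{9}$$
The constant $C_1$ does not depend on $m$ or $\tau$. We take it larger than the constants in (7).

**Step 3: replace the logarithm by a polynomial.** The polynomial
$$q(u)=B-\sum_{j=1}^m\frac{(1-e^{-B}u)^j}{j}$$
approximates $\log u$ on $[e^{-B},e^B]$ to within $Ce^{-cm}$, and $\|q\|_1\le C^m$. If $|a|\le C_1$, then $|a\cdot\phi(x)|\le C$ for all $x$. On an interval containing these values and $[e^{-B},e^B]$, the Lipschitz constant of $q$ is at most $C_2^m$, where $C_2\ge1$ does not depend on $\tau$.

Choose $\tau=(eC_2)^{-m}$. Then
$$\|\ell_\psi-q(a(\psi)\cdot\phi)\|\le Ce^{-cm}\qquad(\psi\in\Psi_0).\tag{10}$$
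With this choice $r\le Cm^d$, and the proviso in (8) holds whenever $\eta\le e^{-Cm}$.

**Step 4: compress the polynomial.** For each $x$, the polynomial $F_x(a)=q(a\cdot\phi(x))$ has degree at most $m$ and $\|F_x\|_1\le C^m$. Apply Lemma 6 with $R=C_1$, $\delta=C_1e^{-cK_0}$ and $s=\lceil Cm\log m/K_0\rceil$. For large $C$ and $m$, (9) gives
$$|F_x(a(\psi))-F_x^\flat(a(\psi))|\le e^{-m}\qquad(x\in\mathcal X,\ \psi\in\Psi_0).$$
The coordinates of $F_x^\flat$ in a basis of $\mathcal P$ are polynomials in $\phi(x)$. Let $V_\theta$ be their span. It depends only on $Q$, and it contains $x\mapsto F^\flat_x(a)$ for every $a$. By (10),
$$\operatorname{dist}(\ell_\psi,V_\theta)\le Ce^{-cm}\qquad(\psi\in\Psi_0).\tag{11}$$
Moreover,
$$\log\dim V_\theta\le C\big(K_0^{d/h}+m/K_0\big)(\log m)^2\le Cm^{\frac d{d+h}}(\log m)^2 .$$

**Step 5: the sharper count for $n\in\{2,3\}$.** Give the monomial $\phi_{\alpha_1}\cdots\phi_{\alpha_j}$ the weight $\sum_i|\alpha_i|$. For $|a|\le C_1$, the terms of $q(a\cdot\phi(x))$ of weight above $w$ have total modulus at most
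$$e^{-\rho w/2}\,\|q\|_1\Big(1+C_1\sum_\alpha e^{\rho|\alpha|/2}|\phi_\alpha(x)|\Big)^m\le C^me^{-\rho w/2}.$$
This is at most $e^{-m}$ for $w=Cm$. So (11) also holds when $V_\theta$ is the span of the monomials of degree at most $m$ and weight at most $w$.

For any $0<u\le1$, the number of these monomials is at most
$$(m+1)\,e^{uw}\prod_{\alpha\ne0}(1-e^{-u|\alpha|})^{-1}.$$
The logarithm of the product equals $\sum_{j\ge1}j^{-1}[(1-e^{-uj})^{-d}-1]$. It is at most $Cu^{-d}$, because $(1-e^{-y})^{-1}\le1+1/y$. Taking $u=w^{-1/(d+1)}$ gives $\log\dim V_\theta\le Cm^{d/(d+1)}$.

**Step 6: extend to all parameters.** By (A3), $\Psi_0$ has volume at least $1/(2B)$. Apply (F2) to the component of $\ell_\psi$ orthogonal to $V_\theta$. This extends (11) to every $\psi$, with a smaller $c$.

Let $V$ be the sum of the spaces $V_\theta$ over the $(m+1)^p$ points of the Chebyshev grid. Interpolation in $\theta$ and (F1) give (5). Take $m=\lceil CL\rceil$ and apply Proposition 4. This proves Theorem 1(c). Choosing any $Q\in\mathcal M$ with $Q^{(n)}=P^{(n)}$ gives the upper bounds in Theorem 1(b). ∎

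### A.4 Proof of Theorem 2(a)

Let $n\ge2m$ and choose $Q\in\mathcal M$ with $Q^{(n)}=P^{(n)}$. Then (6) holds with $\eta_1=0$. Run Steps 2 and 3 with $h=1$, so that no constant depends on $n$.

Let $V_\theta$ be the span of the Chebyshev coefficients of $\psi\mapsto\ell'_\psi$ of degree at most $m$. By (7), Step 3 applies to $Q$ at every $\psi$. Together with (F1) this gives
$$\operatorname{dist}\big(q(\Phi\Gamma f'_\psi),V_\theta\big)\le Ce^{-cm}.$$
The function $a\mapsto\operatorname{dist}(q(\Phi a),V_\theta)^2$ is a polynomial of degree at most $2m$. By (6), it has the same mean at $a=\Gamma f_\psi$ as at $a=\Gamma f'_\psi$. Markov's inequality and (10) now give (11) on a set of prior probability at least $1/2$. Step 6 completes the proof, with $m=\lceil CL\rceil$ and $\dim V\le(m+1)^{p+d}$. ∎

## Appendix B. Proofs of the Lower Bounds

**Overview of results.** We construct models that differ by phases invisible to sets of size $n$. The score of the target involves the reciprocal of the density. It therefore contains high-degree terms that depend on those phases, and an encoder must accommodate all of them. Constants in B.1 depend only on $p$ and $d$.

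Call distinct vectors $\nu_1,\dots,\nu_J\in\mathbb Z^d$ *$n$-independent* if $\sum_jm_j\nu_j\ne0$ for every nonzero $\mathbf m\in\mathbb Z^J$ with $|\mathbf m|_1\le n$.

### B.1 The hard family

**Proposition 7.** *Let $\nu_1,\dots,\nu_J\in[-R,R]^d$ be $n$-independent, and let $M\ge1$ be an integer. There is a family in $\mathcal M$ whose members all have the same $P^{(n)}$, such that every encoder of width $l\le(M+1)^J-2$ has loss at least $\exp(-CnRMJ)$ on some member.*

*Proof.* **Step 1: the models.** Write $z=(\theta_1,w)$, where $w=(\theta_2,\dots,\theta_p,\psi)$. An observation consists of signs $s_k$, one for each coordinate of $w$, and angles $y,u_1,\dots,u_J$. Let $\mu$ be uniform. Put $\omega_j=2\pi n\nu_j$ and $b=e^{-2\pi ndR}/(4J)$. For phases $\alpha\in[0,2\pi)^J$, define
$$f_z(x)=\prod_k\Big(1+\frac{w_ks_k}4\Big)\cdot\Big(1+\frac{\cos(y-\theta_1)}8+b\sum_{j=1}^J\cos(u_j+\omega_j\cdot\psi+\alpha_j)\Big).$$

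On $\Omega$ each factor is within $1/2$ of $1$, which gives (A1). The identities
$$E_zs_k=w_k/4,\qquad E_z\sin y=(\sin\theta_1)/16\tag{12}$$
and Bessel's inequality give (A2).

The coordinates of $z$ are independent under the prior. Each $\theta_k$ has density $\cos^2(\pi\theta_k/2)$. Each $\psi_k$ is distributed as $U_0+(U_1+\dots+U_n)/n$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. All these densities are at most one, which gives (A3). The required size of $B$ depends only on $p$ and $d$.

**Step 2: small sets do not see the phases.** The characteristic function of $\psi_k$ is
$$\frac{\sin(\omega/2)}{\omega/2}\left(\frac{\sin(\omega/2n)}{\omega/2n}\right)^n .$$
It vanishes to order $n+1$ at every nonzero multiple of $2\pi n$. Hence $\mathbb E[g(\psi)e^{2\pi in\nu\cdot\psi}]=0$ whenever $\nu\in\mathbb Z^d\setminus\{0\}$ and $g$ is a polynomial of degree at most $n$ in each coordinate.

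Expand $\prod_{i\le n}f_z(x_i)$. As a function of $(\psi,\alpha)$, each term is such a polynomial times $\exp(i\sum_jm_j(\omega_j\cdot\psi+\alpha_j))$, with $|\mathbf m|_1\le n$. By $n$-independence, only the terms with $\mathbf m=0$ survive integration over $\psi$. So $P^{(n)}$ does not depend on $\alpha$.

**Step 3: the full sample attains the Fisher bound.** Let $\dot\ell_z=\partial_{\theta_1}\ell_z$. By translation invariance in the angles, $\mathcal I=E_z\dot\ell_z^2\in(0,1]$ does not depend on $z$. The score $\dot\ell_z$ is odd in $y-\theta_1$, while the density and the other scores are even. So $\dot\ell_z$ is orthogonal to the other scores, and Taylor expansion of $f_z$ at $\tilde z$ gives
$$E_z\dot\ell_{\tilde z}=\mathcal I\,(\theta_1-\tilde\theta_1)+O(|z-\tilde z|^2).$$

Using (12), the first $N_0=\lceil N^{3/4}\rceil$ observations give an estimate $\tilde z\in Z$ with $\mathbb E|\tilde z-z|^4=O(N_0^{-2})=o(1/N)$. Put
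$$\hat\theta_1=\tilde\theta_1+\frac1{\mathcal I(N-N_0)}\sum_{i>N_0}\dot\ell_{\tilde z}(x_i).$$
Given $z$ and $\tilde z$, its bias is $O(|z-\tilde z|^2)$ and its variance is $(\mathcal I^{-1}+O(|z-\tilde z|))/(N-N_0)$. So $N\,\mathbb E(\hat\theta_1-\theta_1)^2\to1/\mathcal I$. Write $\mathsf h$ for differential entropy. The Gaussian maximum entropy bound gives
$$\mathsf h(\theta_1\mid X_N)\le\tfrac12\log\frac{2\pi e}{N\mathcal I}+o(1).\tag{13}$$

**Step 4: the aggregate loses the score outside the feature span.** Let $V=\operatorname{span}(1,t_1,\dots,t_l)$. Let $\mathcal I_N(z)$ be the Fisher information of $S_N$ about $\theta_1$. At a fixed $z$, put
$$A_N=N^{-1/2}\sum_i\dot\ell_z(x_i),\qquad T_N=N^{-1/2}\sum_i(t(x_i)-E_zt).$$
The score of $S_N$ is the conditional expectation of the full score. Therefore
$$\mathcal I-\frac{\mathcal I_N(z)}N=\mathbb E\operatorname{Var}(A_N\mid T_N+\xi)=\int\Big(M_2(v)-\frac{M_1(v)^2}{M_0(v)}\Big)dv .$$
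Here $\xi$ is standard Gaussian with density $\varphi$, and $M_k(v)=\mathbb E[A_N^k\,\varphi(v-T_N)]$.

The pair $(A_N,T_N)$ converges in law to a Gaussian pair $(A,T)$, and $A_N$ has bounded fourth moments. So each $M_k$ converges pointwise to its Gaussian counterpart. The integrand is nonnegative, and Fatou's lemma gives
$$\liminf_N\Big(\mathcal I-\frac{\mathcal I_N(z)}N\Big)\ge\operatorname{Var}(A\mid T+\xi)\ge\operatorname{Var}(A\mid T)=\min_{g\in V}E_z(\dot\ell_z-g)^2\ge c\operatorname{dist}(\dot\ell_z,V)^2 .$$

The prior of $\theta_1$ is absolutely continuous on $\mathbb R$ and has Fisher information $\pi^2$. Efroimovich's (1979) inequality, applied given $w$, and Jensen's inequality give
$$\mathsf h(\theta_1\mid S_N)\ge\mathsf h(\theta_1\mid S_N,w)\ge\tfrac12\log\frac{2\pi e}{\pi^2+\mathbb E_z\mathcal I_N(z)} .$$
(This is Stam's inequality applied to the posterior, whose mean Fisher information is the denominator.) Subtract (13), apply Fatou's lemma in $z$, and use $-\log(1-u)\ge u$ and $\mathcal I\le1$. We obtain
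$$\Delta_P(t)\ge\liminf_NI(\theta_1;X_N\mid S_N)\ge c\,\mathbb E_z\operatorname{dist}(\dot\ell_z,V)^2.\tag{14}$$

**Step 5: the scores span many directions.** Fix $z$. Put $v_j=u_j+\omega_j\cdot\psi+\alpha_j$ and $D=1+\frac18\cos(y-\theta_1)\le2$. Then
$$\dot\ell_z=\frac{\sin(y-\theta_1)}8\sum_{k\ge0}\frac{(-b)^k}{D^{k+1}}\Big(\sum_j\cos v_j\Big)^k=\sum_{\mathbf m\in\mathbb Z^J}e^{i\mathbf m\cdot\alpha}g_{\mathbf m}.$$
Here $g_{\mathbf m}$ is $e^{i\mathbf m\cdot u}$ times a function of $y$. These functions are mutually orthogonal and do not depend on $\alpha$.

The coefficient of $e^{i\mathbf m\cdot v}$ in $(\sum_j\cos v_j)^k$ is nonnegative, and it vanishes unless $k\equiv|\mathbf m|_1\pmod2$. So the contributions to $g_{\mathbf m}$ do not cancel. At $k=|\mathbf m|_1$ the coefficient is at least $2^{-k}$. Hence
$$\|g_{\mathbf m}\|\ge c\,(b/4)^{|\mathbf m|_1}.$$

Let $\Pi$ be the projection onto the complexification of $V$. Average over uniform $\alpha$, and keep only the indices $\mathbf m\in\{0,\dots,M\}^J$. Bessel's inequality gives $\sum_{\mathbf m}\|\Pi g_{\mathbf m}\|^2/\|g_{\mathbf m}\|^2\le\dim V$. Therefore
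$$\mathbb E_\alpha\operatorname{dist}(\dot\ell_z,V)^2=\sum_{\mathbf m}\|(I-\Pi)g_{\mathbf m}\|^2\ge c\,(b/4)^{2MJ}\big((M+1)^J-\dim V\big).\tag{15}$$
The last factor is at least one. Since $J\le(2R+1)^d$, we have $\log(4/b)\le CnR$. Averaging (15) over $z$ and using (14) proves the claim for some $\alpha$. ∎

Any rule returns the same encoder on the whole family. Consequently
$$W_n(\varepsilon)\ge(M+1)^J-1\qquad\text{whenever }CnRMJ<L.\tag{16}$$

### B.2 Choosing the frequencies

**Proof of the lower bound in Theorem 1(b).** Let $J$ be prime. By Bose and Chowla (1962), there are $J$ integers in $[0,J^h)$ such that distinct multisets of $h$ of them have distinct sums. For $h=1$ this is trivial. Write these integers in base $R_0=\lceil J^{h/d}\rceil$ as digit vectors in $[0,R_0)^d$. Add $nR_0$ to the first coordinate of each, and call the results $\nu_j$.

Suppose that $\sum_jm_j\nu_j=0$ with $|\mathbf m|_1\le n$. The digits contribute less than $nR_0$ in absolute value to the first coordinate, so $\sum_jm_j=0$. The positive and negative parts of $\mathbf m$ therefore describe two multisets of the same size, at most $h$, with equal sums. Padding both to size $h$ with a common element shows that $\mathbf m=0$.

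So the $\nu_j$ are $n$-independent, with $R\le CJ^{h/d}$. By Bertrand's postulate we can choose $J$ within a factor of two of $cL^{d/(d+h)}$. For small $c$, (16) with $M=1$ gives $W_n(\varepsilon)\ge2^J-1$. ∎

**Proof of Theorem 2(b).** Take $J=\lceil2A\rceil+1$ and $\nu_j=((n+1)^{j-1},0,\dots,0)$. These vectors are $n$-independent, because the first nonzero coefficient in a relation would be divisible by $n+1$. Take $M=\lfloor\sqrt L\rfloor$. If $n\le L^{1/(4J)}$, then $nRMJ=O_J(L^{3/4})$. For large $L$, (16) gives $W_n(\varepsilon)\ge L^{J/2}-1\ge L^A$. ∎

**Proof of Theorem 1(a).** Use the family of Proposition 7 with $n=J=1$ and $\nu_1=(1,0,\dots,0)$, but replace $u_1$ by $ku_1$ for an unknown positive integer $k$. Steps 1–4 are unchanged, and $P^{(1)}$ depends on neither $k$ nor $\alpha$.

The functions $g_1$ belonging to different $k$ are orthogonal, and each has norm at least $c$. Given an encoder of any width $l$, average over $\alpha$ and over $k\in\{1,\dots,2(l+1)\}$. As in (15), the mean of $\operatorname{dist}(\dot\ell_z,V)^2$ is at least $c^2/2$. By (14), the loss on some member exceeds a positive constant that does not depend on $l$. ∎
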